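\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,latexsym}

\newtheorem{theo}{{\bfseries Theorem}}[section]
\newtheorem{prop}[theo]{{\bfseries Proposition}}
\newtheorem{cor}[theo]{{\bfseries Corollary}}
\newtheorem{df}[theo]{{\bfseries Definition}}
\newtheorem{ex}[theo]{{\bfseries Example}}

\def \R {\mathbb R}
\def \Z {\mathbb Z}
\def \Q {\mathbb Q}
\def \one {\mathbf 1}

\numberwithin{equation}{section}

\begin{document}

\title[Convergence of Simple Smale Plans]{Convergence of Simple Smale Plans: \\ Four Players but Not Five}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that every player in the symmetric $n$ player Iterated Prisoner's Dilemma eventually uses a simple Smale plan.
We show that the average payoffs converge for all games, all such plans and all early play if and only if $n \leq 4$.
For $n = 5$ and for $n \geq 7$, almost every game has a finite history after which the averages diverge when everyone uses the diagonal plan.
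\end{abstract}

\maketitle

\section{Introduction}
\vspace{.5cm}

In \cite{APZ} Akin, Plaskacz and Zwierzchowska carried Smale's time average strategies \cite{Sm} over to a symmetric Prisoner's Dilemma
with $n$ players. Their \emph{simple Smale plans} are given by lines in the plane. They proved that when all players eventually use such plans
the average payoffs converge, whatever the early play, provided that at least one of the lines has slope less than $1$.

This proviso leaves out exactly one profile. In it everybody uses the \emph{diagonal plan}: cooperate when your average payoff is at least
that of the group, and defect otherwise. The rule is a natural analogue of Tit-for-Tat, and it makes the differences between the players'
averages tend to zero. We ask whether their common average has a limit. The answer depends on the number of players.

\begin{itemize}
\item If $n \leq 4$, the averages converge for every game and after every finite history. Either the play is eventually periodic, or the
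limit is an explicit number which does not depend on the history (Theorem \ref{theosmall}).

\item For each $n \geq 5$ there are a game and a finite history after which the averages do not converge. In our example the limit set is
a segment, which we compute (Example \ref{exgold}).

\item If $n = 5$ or $n \geq 7$, then for Lebesgue almost every game there is a finite history after which the averages do not converge
(Theorem \ref{theoae}). We do not know whether this holds for $n = 6$.
\end{itemize}

Thus five players who follow one and the same deterministic rule of fairness may have no long-term payoff. This requires incommensurable
payoffs. With rational payoffs the play is eventually periodic for every $n$.

Smale's methods were developed for two players by Akin \cite{A17}, whose convergence argument for simple plans also sets the diagonal
case aside, and for more players in \cite{BBH} and \cite{PZ}. The diagonal plan is close to the cumulative reciprocity of \cite{Li} and, up to the
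rule for ties, it is a feedback strategy in the sense of Ueda \cite{U2}. The bounds in \cite{APZ} and \cite{U2} control the differences
between the payoffs but not their common level. Oscillating averages against an opponent designed for the purpose appear in the
appendix of \cite{U1}.

The map which we study is a piecewise translation, see \cite{V}. When the gap between a defector's payoff and a cooperator's is constant, it is
the update rule of parallel chip-firing on a complete graph, which Levine \cite{L} analyzed by means of circle maps. Golden mean
renormalization, which drives our example, is a familiar device for piecewise isometries, e.g. \cite{PR}. Divergence of averages through ever longer
stays in different regimes is the mechanism known from heteroclinic cycles \cite{G}.

\section{The Game}
\vspace{.5cm}

We use the model of \cite{APZ}. In each round each of $n \geq 2$ players cooperates or defects. If there are $k$ cooperators, a cooperator is paid $p_k$, a defector
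is paid $r_k$, and $m_k = \frac{1}{n}[k p_k + (n-k) r_k]$ is the mean payoff, with $m_0 = r_0$ and $m_n = p_n$. A \emph{game} is a vector
$(p_1, \dots, p_n, r_0, \dots, r_{n-1})$ such that each of the sequences $p_k$, $r_k$, $m_k$ is strictly increasing and $p_k < r_{k-1}$
for $k = 1, \dots, n$. The games form an open subset of $\R^{2n}$.

For $k = 1, \dots, n-1$ define the \emph{gap} $d_k$ and the number $\mu_k = \mu_{n-k}$ by
\begin{equation}\label{gap}
d_k \ = \ r_k - p_k \ > \ 0, \qquad \mu_k \ = \ \frac{d_{n-k} \, m_k + d_k \, m_{n-k}}{d_k + d_{n-k}},
\end{equation}
and let $d_0 = d_n = 0$. The numbers $m_0, \dots, m_n, d_1, \dots, d_{n-1}$ are linear coordinates on $\R^{2n}$.

\begin{prop}\label{propgames} For any positive $d_1, \dots, d_{n-1}$, the games with these gaps form a nonempty open set in the
coordinates $m_0, \dots, m_n$. If $1 \leq l < k < n/2$, then $\mu_k \neq \mu_l$ outside a hyperplane in these coordinates. \end{prop}

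{\bf Proof:} Put $r_0 = 0$, $p_k = r_{k-1} - \epsilon$ and $r_k = p_k + d_k$. Then $p_{k+1} - p_k = r_k - r_{k-1} = d_k - \epsilon$ and
$m_k - m_{k-1} = \frac{1}{n}[(k-1)d_{k-1} + (n-k)d_k] - \epsilon$. So a small $\epsilon > 0$ gives a game. Finally, $\mu_k - \mu_l$ is a nonzero
linear form in the $m_j$'s.

$\Box$ \vspace{.5cm}

Let $s^T \in \R^n$ be the average of the payoff vectors of rounds $1, \dots, T$, let $y^T$ be the mean of its coordinates, and let $\Omega$ be the set of
limit points of $\{ s^T \}$. A \emph{separation line} is a line in $\R^2$ with all points $(p_k,m_k)$ on or above it and all points $(r_k,m_k)$ on or below it.
Given such a line with positive slope, the \emph{simple Smale plan} has player $j$ cooperate in round $T+1$ exactly when $(s^T_j,y^T)$ is on or below the line.
A plan is used \emph{eventually} if it is used after an arbitrary finite history of play. A separation line has slope at most $1$, with equality only for
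the diagonal $y = x$.

\begin{theo}[\cite{APZ}, Corollary 3.3]\label{theoAPZ} If each player eventually uses a simple Smale plan and not all of the lines are the diagonal, then
$\{ s^T \}$ converges. \end{theo}

Except in Corollary \ref{corthreshold}, we assume from now on that all players eventually use the diagonal plan.

\section{Balances and Runs}
\vspace{.5cm}

Let $\one = (1, \dots, 1)$. The \emph{balance} after round $T$ is $u^T = T(s^T - y^T \one)$, a vector whose coordinates sum to zero.
For a set $C$ of players with indicator vector $\one_C$ and complement $C'$, let
$$e_C \ = \ \one_C - \frac{|C|}{n} \one \ = \ - e_{C'}.$$
A round in which $C$ is the set of cooperators adds $-d_{|C|} e_C$ to the balance. So under the diagonal plans $u^{T+1} = \Phi(u^T)$, where
\begin{equation}\label{Phi}
\Phi(u) \ = \ u - d_{|C|} e_C \qquad \text{with} \quad C = \{ j : u_j \geq 0 \}.
\end{equation}
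The point $u = 0$ is fixed, and there everybody cooperates.

\begin{prop}\label{propreach} The balances produced by finite histories form the group $\Gamma$ generated by the vectors $d_{|C|} e_C$.
It contains $d_{n - |C|} e_C$ and $n d_k e_C$ for all $C$ and $k$. If $n \geq 3$ it contains $2 d_2 e_{\{j\}}$ and $2 d_{n-2} e_{\{j\}}$ for all $j$. \end{prop}

{\bf Proof:} The $e_C$ with $|C| = k$ sum to zero, and so the semigroup generated by the vectors $-d_{|C|}e_C$ is a group.
It contains $d_{n-|C|}e_C = -d_{|C'|}e_{C'}$. Two sets of size $k$ which differ by one exchange give $d_k(\one_{\{i\}} - \one_{\{j\}}) \in \Gamma$.
Hence $\Gamma$ contains $d_k$ times every integer vector with sum zero, such as $n e_C$. For the last claim use $2e_{\{1\}} = e_{\{1,2\}} + e_{\{1,3\}} - e_{\{2,3\}}$.

$\Box$ \vspace{.5cm}

\begin{prop}\label{propbound} The sequence $\{ u^T \}$ is bounded, and so $\{ s^T \}$ converges if and only if $\{ y^T \}$ does. If all ratios of the
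gaps $d_1, \dots, d_{n-1}$ are rational, then $\{ u^T \}$ is eventually periodic. Whenever $\{ u^T \}$ is eventually periodic, $\{ s^T \}$ converges. \end{prop}

{\bf Proof:} With $k = |C|$ in (\ref{Phi}) we have $|\Phi(u)|^2 = |u|^2 - d_k \sum_j |u_j| + d_k^2 |e_C|^2$, which is less than $|u|^2$ when $u$ is large.
Since the steps are bounded, so is the orbit. If the ratios are rational, then $\Gamma$ is discrete and the orbit is finite. Periodic balances give periodic play.

$\Box$ \vspace{.5cm}

\begin{df} The \emph{split} at $u \neq 0$ is the unordered partition $\{ C, C' \}$ given by (\ref{Phi}). A \emph{run} is a maximal block of
consecutive rounds played with the same split. Its \emph{spread} is the largest value of $|u_i - u_j|$ with $i$ and $j$ on the same side of the split. \end{df}

Within a run the two sides may exchange roles, but $u$ moves parallel to $e_C$ and so the spread is constant.

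Write $\| x \|$ for the distance from $x$ to $\Z$. We use the following standard facts about continued fractions, see \cite{K}.
If $q < q'$ are the denominators of consecutive convergents of an irrational $\theta$, then $\| q \theta \| < 1/q'$, and $\| N \theta \| \geq \| q \theta \|$
for $0 < N < q'$. It follows from the first that any $q$ consecutive points of an orbit of the rotation by $\theta$ on $\R/\Z$ meet every closed arc of length $2/q$.

\begin{prop}\label{proprun} Consider a run with split $\{ C, C' \}$, spread $\Delta$ and initial balance $u$. Let $k = |C|$, $L = d_k + d_{n-k}$ and $\theta = d_{n-k}/L$.

(a) If $C$ cooperates in $i$ out of $N$ consecutive rounds of the run, then these rounds change the balance by $L(N \theta - i) e_C$. Their mean payoffs sum to $N \mu_k + O(1)$,
with an error which is bounded uniformly along the orbit.

(b) If $\theta$ is irrational and $q$ is the denominator of a convergent with $2/q < \min(\theta, \Delta/(nL))$, then the run has length at most
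$$q + 1 + 2 \max_j |u_j| / \min(d_k,d_{n-k}).$$ \end{prop}

{\bf Proof:} (a) The change is $[-i d_k + (N-i) d_{n-k}] e_C$. As this is bounded, $i = N\theta + O(1)$. Now use $\mu_k = \theta m_k + (1 - \theta) m_{n-k}$.

(b) Let $h$ be the mean of the balance over $C$ minus its mean over $C'$. Whenever a round of the run is played, the balance is nonnegative on one side and negative on the other.
So $|h|$ is at least $1/n$ times the largest absolute value of a coordinate, and hence $|h| \geq \Delta/n$. The round subtracts $d_k$ from $h$ if $h > 0$ and adds $d_{n-k}$ if $h < 0$.
After at most $1 + |h|/\min(d_k,d_{n-k})$ rounds $h$ lies in $[-d_k,d_{n-k})$. It remains there, and $h/L$ is rotated by $\theta$ modulo $1$. Among $q$ further rounds, one would
be played with $0 \leq h \leq 2L/q < \Delta/n$, which is impossible.

$\Box$ \vspace{.5cm}

\section{Four Players or Fewer}
\vspace{.5cm}

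For $n = 3$ and $n = 4$ the split is selected by a minimum principle. For each partition $P$ of the players into two nonempty sets define $W_P(u)$ by
\begin{align*}
n = 3: \qquad & W_{i|jk} \ = \ |u_j - u_k|, \\
n = 4: \qquad & W_{i|jkl} \ = \ 2 \, [\max(u_j,u_k,u_l) - \min(u_j,u_k,u_l)], \\
 & W_{ij|kl} \ = \ |u_i - u_j| + |u_k - u_l|.
\end{align*}
A round with split $P$ does not change $W_P$. Let $W = \min_P W_P$. For $n = 4$ let $V$ be the least of the numbers $|u_i - u_j|$ and $|u_i + u_j|$ with $i < j$.
For $n = 3$ let $V = W$.

\begin{prop}\label{proplyap} Assume that $n = 3$ or $n = 4$, and consider vectors $u$ with coordinate sum zero.

(a) The split at $u \neq 0$ attains the minimum $W(u)$. Furthermore, $W \circ \Phi \leq W$ and $V \circ \Phi \leq V$.

(b) For given values of $W$ and $V$ there are only finitely many $u$ at which two different partitions attain the minimum. If $W = 0$, the only one is $u = 0$. \end{prop}

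{\bf Proof:} For $n = 3$ order the coordinates so that $u_1 \geq u_2 \geq u_3$, and let $\alpha = u_2 - u_3$ and $\gamma = u_1 - u_2$. The values of
$W_{1|23}, W_{3|12}, W_{2|13}$ are $\alpha, \gamma, \alpha + \gamma$, and $3u_2 = \alpha - \gamma$. So the split is $1|23$ if $\alpha < \gamma$ and $3|12$ otherwise.
Two partitions attain the minimum only if $\alpha = \gamma = W$. Both claims follow.

For $n = 4$ the functions $W$ and $V$ are invariant under permutations and under $u \mapsto -u$. So we may assume that $u_1 \geq u_2 \geq u_3 \geq u_4$ and $u_1 + u_4 \geq 0$, provided that
we allow the zero coordinates to go, all together, to either side of the split. The numbers
$$\alpha = u_2 - u_3, \qquad \beta = u_3 - u_4, \qquad \gamma = u_1 + u_4$$
are nonnegative, and
$$2u \ = \ (\alpha + 2\beta + 3\gamma, \ \alpha - \gamma, \ -\alpha - \gamma, \ -\alpha - 2\beta - \gamma).$$
We compute $V = \min(\alpha,\beta,\gamma)$ and
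\begin{gather*}
W_{1|234} = 2(\beta + \alpha), \qquad W_{12|34} = 2(\beta + \gamma), \\
W_{13|24} = W_{14|23} = 2(\alpha + \beta + \gamma), \qquad W_{4|123} = 2(\alpha + \beta + 2\gamma), \\
W_{2|134} = W_{3|124} = 2(\alpha + 2\beta + 2\gamma).
\end{gather*}
Thus $W = 2(\beta + \min(\alpha,\gamma))$, and the minimum is attained twice only if $\alpha = \gamma$. In that case $W$ and $V$ determine the
unordered pair $\alpha, \beta$. This proves (b).

If $\alpha = \gamma = 0$, then $u = (\beta,0,0,-\beta)$ and the split is $1|234$ or $4|123$. Each attains $W$ and preserves $u_2 - u_3 = 0$.
Otherwise $u_1 > 0 > u_3$, and the sign of $u_2$ shows that either the split is $1|234$ and $\alpha \leq \gamma$, or it is $12|34$ and $\gamma \leq \alpha$.
In both cases the split attains $W$, and so $W$ does not increase. In the first case the round preserves $u_2 - u_3$ and $u_3 - u_4$. In the second it preserves
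$u_1 + u_4$ and $u_3 - u_4$. One of the preserved quantities equals $V(u)$, and so $V$ does not increase.

$\Box$ \vspace{.5cm}

\begin{theo}\label{theosmall} Assume that $n \leq 4$ and that every player eventually uses the diagonal plan. Then $\{ s^T \}$ converges.
Either the play is eventually periodic or the limit is $(\mu_1, \dots, \mu_1)$. \end{theo}

{\bf Proof:} By Proposition \ref{propbound} we may assume that $n \geq 3$ and that no balance occurs twice once the plans are in use. In particular, the balance is then never $0$.
By Proposition \ref{proprun}(a), the runs with rational $\theta$ have bounded length, since their balances are distinct points of a bounded part of an arithmetic progression.
A split into two pairs has $\theta = 1/2$. Hence every run with irrational $\theta$ has $\mu_k = \mu_1$.

If some run is infinite, Proposition \ref{proprun}(a) now gives $y^T \to \mu_1$. Otherwise, let $P_\nu$ be the split and $z_\nu$ the initial balance of the $\nu^{th}$ run.
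Along the orbit $W$ and $V$ decrease to limits $W_\infty$ and $V_\infty$. We have $P_{\nu} \neq P_{\nu - 1}$ and
$$W_{P_\nu}(z_\nu) = W(z_\nu), \qquad W_{P_{\nu-1}}(z_\nu) = W(z_{\nu - 1}).$$
So at any limit point of $\{ z_\nu \}$ we have $W = W_\infty$ and $V = V_\infty$, and two partitions attain the minimum. By Proposition \ref{proplyap}(b) the set $Z$ of these limit points is finite.

Suppose that $W_\infty > 0$. Every run has spread at least $W_\infty/2$, and so by Proposition \ref{proprun}(b) the runs with irrational $\theta$ have bounded length as well.
Hence $z_{\nu+1} - z_\nu$ takes finitely many values. Write $z_\nu = z_\nu^* + \epsilon_\nu$ with $z_\nu^* \in Z$ and $\epsilon_\nu \to 0$.
Then $\epsilon_{\nu+1} - \epsilon_\nu$ takes finitely many values and tends to $0$. So $\epsilon_\nu$ is eventually constant, and hence eventually $0$.
Since $Z$ is finite, some balance occurs twice, contrary to assumption.

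Thus $W_\infty = 0$ and $z_\nu \to 0$. The differences $z_{\nu+1} - z_\nu = L(N\theta - i)e_C$ are nonzero and tend to $0$. Therefore only finitely many runs have rational $\theta$,
and the lengths $N$ tend to infinity. So the first $T$ rounds meet $o(T)$ runs, and Proposition \ref{proprun}(a) gives $T y^T = T\mu_1 + o(T)$.

$\Box$ \vspace{.5cm}

\section{Five Players or More}
\vspace{.5cm}

Divide the players into three \emph{blocs} $C_1, C_2, C_3$ of sizes $w_1, w_2, w_3$, and consider the balances
$$u \ = \ x_1 e_{C_1} + x_2 e_{C_2} + x_3 e_{C_3}.$$
We call $x_i$ the \emph{position} of bloc $i$. Its members have balance $x_i - \bar x$, where $\bar x = \frac{1}{n}\sum w_i x_i$.
If $u \neq 0$, exactly one bloc $i$ acts differently from the other two. We call it the \emph{mover}, and we record the round by changing $x_i$ alone.
A mover which cooperates has the highest position and goes down by $d_{w_i}$. A mover which defects has the lowest position and goes up by $d_{n - w_i}$.
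Consequently, for $j \neq i$, a move of bloc $i$ preserves the condition
\begin{equation}\label{window}
-d_{w_i} \ < \ x_i - x_j \ < \ d_{n - w_i}.
\end{equation}
A run is now a maximal block of rounds with the same mover.

\begin{ex}\label{exgold} Let $n \geq 5$ and $\omega = (\sqrt 5 - 1)/2$. Let $c$ be a rational number with numerator prime to $5$ and $1 \leq (n-2)(c-1) < 2$, e.g. $c = 3/2$ when $n = 5$.
Using Proposition \ref{propgames}, take any game with $\mu_1 \neq \mu_2$ and
$$d_1 = \sqrt 5 \, \omega^2, \qquad d_{n-1} = \sqrt 5 \, \omega^3, \qquad d_{n-2} = c \, \omega, \qquad d_2 = c \, \omega^2.$$
There is a finite history after which the diagonal plans give
\begin{equation}\label{segment}
\Omega \ = \ \Big\{ \, [(1-f) \mu_1 + f \mu_2] \, \one \ : \ \frac{1}{2} \leq f \leq \frac{5 + \sqrt 5}{10} \, \Big\}.
\end{equation} \end{ex}

{\bf Proof:} Use blocs of sizes $1, 1, w$ with $w = n-2$. Let $\rho = \omega^2 = 1 - \omega$ and note that $\sqrt 5 \, \omega = 1 + \rho$ and $d_1 = 1 - \rho^2$.
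We start at the positions $\rho^\nu (1,\rho,c)$, with $\nu \geq 1$ so large that $c\rho^\nu$ is less than every gap.

This start is produced by a history. Since $\omega$ is a unit of $\Z[\omega]$, Proposition \ref{propreach} lets us change $x_3$ by any element of $c \, \Z[\omega]$, and each of $x_1, x_2$ by any element of
$\sqrt 5 \, \Z[\omega] + 2c \, \Z[\omega]$. The latter contains $\Z[\omega]$ because twice the numerator of $c$ is prime to $5$.

Each bloc moves down by some $a$ and up by $a\omega$. After $N$ moves, $j$ of them upward, its displacement is $-(a/\omega)(N\omega - j)$. The convergents of $\omega$ are ratios of Fibonacci numbers,
with $F_i \omega - F_{i-1} = -(-\omega)^i$. So for $0 < N < F_{2\nu+1}$ the displacement has absolute value at least $(a/\omega)\rho^\nu$, while for $N = F_{2\nu+1}$ it is congruent
to $-a\rho^\nu$ modulo $a + a\omega$. In the next two paragraphs we measure positions in units of $\rho^\nu$.

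At $(1,\rho,x_3)$ bloc $3$ is the mover if $x_3 \geq c$, since then $n(\bar x - 1) \geq w(c-1) - \omega > 0$. It is also the mover if $x_3 \leq 0$, since then $n(\bar x - \rho) \leq \omega - 3\rho < 0$.
For this bloc $a/\omega = c$. So, starting from $x_3 = c$, it makes $F_{2\nu+1}$ consecutive moves. It arrives at $c - c\omega = c\rho$, because (\ref{window}) turns the congruence into an equality.

At $(x_1,\rho,c\rho)$ bloc $1$ is the mover if $x_1 \geq 1$, since $c < 5/3$ gives $n(\bar x - c\rho) \geq 1 - (2c-1)\rho > 0$. It is also the mover if $x_1 \leq -\rho$, since then
$n(\bar x - \rho) \leq [w(c-1) - 2]\rho < 0$. For this bloc $a/\omega = 1 + \rho$. So, starting from $x_1 = 1$, it makes $F_{2\nu+1}$ consecutive moves, and it arrives in the same way at $1 - d_1 = \rho^2$.

The positions are now $\rho^{\nu+1}(\rho,1,c)$. This is the starting configuration with $\nu + 1$ in place of $\nu$ and with players $1$ and $2$ interchanged. By induction, a run of bloc $3$ and a run of a single player
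alternate forever, with lengths $F_{2\nu+1}, F_{2\nu+1}, F_{2\nu+3}, F_{2\nu+3}, \dots$.

Let $f_T$ be the fraction of the first $T$ rounds which belong to the runs of bloc $3$. These $T$ rounds meet $O(\log T)$ runs, and so Proposition \ref{proprun}(a) gives
$y^T = (1 - f_T)\mu_1 + f_T \mu_2 + o(1)$. The fraction $f_T$ is monotone within each run and its steps tend to $0$. Along the ends of the single players' runs it tends to $1/2$. Since $F_{2\nu+1}/F_{2\nu+3} \to \rho$,
along the ends of the runs of bloc $3$ it tends to $1/(1 + \rho) = (5 + \sqrt 5)/10$.

$\Box$ \vspace{.5cm}

Together with Theorems \ref{theoAPZ} and \ref{theosmall}, the example yields the following.

\begin{cor}\label{corthreshold} The sequence $\{ s^T \}$ converges for all $n$ player games, all finite histories and all choices of simple Smale plans used thereafter if and only if $n \leq 4$. \end{cor}

{\bfseries Remark:} The early play is needed. If everybody uses the diagonal plan from the second round on, and $C$ is the set of initial cooperators, then every balance is a multiple of $e_C$.
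So either the balance reaches $0$ or there is one infinite run, and $y^T$ tends to $p_n$ or to $\mu_{|C|}$.
\vspace{.5cm}

\section{Almost Every Game}
\vspace{.5cm}

In this section $n = 5$ or $n \geq 7$. Let $l = 1$ for odd $n$ and $l = 2$ for even $n$, and let $k = (n-l)/2$. Then $l < k < n/2$. We use blocs of sizes $w_1 = w_2 = k$ and $w_3 = l$, and call the first two the \emph{twins}.
We will show that both the twins and bloc $3$ keep making runs which last at least a fixed fraction of the time already elapsed.

Rescaling the payoffs does not affect the play, and so we write
\begin{equation}\label{param}
d_k = 1 - \theta, \quad d_{n-k} = \theta, \quad d_l = \lambda(1 - \theta'), \quad d_{n-l} = \lambda \theta',
\end{equation}
with $\theta, \theta' \in (0,1)$ and $\lambda > 0$. For an integer $\sigma \geq 0$ let $\kappa(\sigma)$ be the least number in $[1,\infty]$ such that
\begin{equation}\label{kappa}
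\| q \vartheta \| \ \geq \ \frac{1}{\kappa(\sigma) \, q} \min \Big( \frac{q}{2^\sigma}, \frac{2^\sigma}{q} \Big)^{1/5} \quad \text{for all } q \geq 1 \text{ and } \vartheta \in \{ \theta, \theta' \}.
\end{equation}
From the definition, $\kappa(\sigma') \leq 2^{|\sigma - \sigma'|/5} \kappa(\sigma)$, and for $Q \geq 1$
\begin{equation}\label{sep}
\| q \vartheta \| \ \geq \ \kappa(\sigma)^{-1} Q^{-6/5} \, 2^{-\sigma} \qquad \text{when } \ 0 < |q| \leq Q \, 2^\sigma.
\end{equation}
When $\kappa(\sigma)$ is finite, we apply this to the last denominator of a convergent which does not exceed $Q \, 2^\sigma$. We see that the next denominator $q$ satisfies
\begin{equation}\label{conv}
Q \, 2^\sigma \ < \ q \ \leq \ \kappa(\sigma) \, Q^{6/5} \, 2^\sigma.
\end{equation}

\begin{prop}\label{propkappa} For almost every $(\theta,\theta')$ there are $D \geq 1$ and an infinite set $\mathcal H$ of positive integers such that
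\begin{equation}\label{mean}
\sum_{\sigma < H} \kappa(\sigma)^{1/2} \ \leq \ D H \qquad \text{for all } H \in \mathcal H.
\end{equation} \end{prop}

{\bf Proof:} The set where $\kappa(\sigma) > K \geq 1$ has measure at most
$$\sum_{q \geq 1} \frac{4}{Kq} \min \Big( \frac{q}{2^\sigma}, \frac{2^\sigma}{q} \Big)^{1/5} \ = \ O(1/K),$$
uniformly in $\sigma$. So the integrals of $\kappa(\sigma)^{1/2}$ are bounded. Apply Fatou's Lemma to the averages over $\sigma < H$.

$\Box$ \vspace{.5cm}

Fix such a pair. Every $\kappa(\sigma)$ is then finite and $\theta, \theta'$ are irrational. Fix also $\lambda_0 > 0$, and $\eta > 0$ with $n\eta < \| \theta \|$. We use positions of the form
\begin{equation}\label{label}
x_1 = \xi_1 + n\lambda, \qquad x_2 = \xi_2, \qquad x_3 = t \lambda,
\end{equation}
with $\xi_1, \xi_2 \in \Z + \Z\theta$ and $t \in \Z + \Z\theta'$. By Proposition \ref{propreach} all of these are produced by histories. We call $(\xi_1,\xi_2,t)$ the \emph{label}.
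Modulo $1$, a move of twin $i$ adds $\theta$ to $\xi_i$, and a move of bloc $3$ adds $\theta'$ to $t$.

Let $t^0 = M + \theta'$, where $M$ is a large integer to be fixed below. As $\Z + \Z\theta$ is dense, we can choose $\xi_1^0, \xi_2^0$ and an open interval $J \subset [\lambda_0/2, 2\lambda_0]$ around $\lambda_0$, of length
at most $1$, such that for all $\lambda \in J$ the positions with label $(\xi_1^0,\xi_2^0,t^0)$ are within $\eta$ of one another. We start the diagonal plans there and count time from that moment.

We discard the countably many $\lambda$ in the field $\Q(\theta,\theta')$. Since $t$ always remains irrational, each difference $x_i - x_j$ $(i \neq j)$ and $x_i - \bar x$ involves $\lambda$ with a nonzero coefficient.
So none of these differences ever vanishes. In particular, every run is finite by Proposition \ref{proprun}(b).

For $\{ i, j, j' \} = \{ 1, 2, 3 \}$ let $G_i = |x_j - x_{j'}|/w_i$.

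\begin{prop}\label{propmover} The mover is the unique bloc $i$ for which $G_i$ is least. \end{prop}

{\bf Proof:} Suppose that $x_i > x_j > x_{j'}$. Then $n(x_j - \bar x) = w_i w_{j'} (G_i - G_{j'})$. So the mover is $i$ if $G_i < G_{j'}$ and is $j'$ if $G_{j'} < G_i$.
Also $w_j G_j = w_i G_i + w_{j'} G_{j'}$. Because $w_j < w_i + w_{j'}$, this gives $G_j > \min(G_i,G_{j'})$.

$\Box$ \vspace{.5cm}

During a run of bloc $i$ the value of $G_i$ is constant. We call it the \emph{level} of the run. The first level is at most $\eta$, and the levels strictly decrease from run to run.
At the end of a run of level $g$ two of the $G_i$ are at most $g$, and so
\begin{equation}\label{close}
\max_{i,j} |x_i - x_j| \ \leq \ n g.
\end{equation}
It follows that the next run displaces its mover by at most $2ng$.

The \emph{scale} of a run of level $g$ is the integer $\sigma \geq 0$ with $2^{-\sigma-1} < g \leq 2^{-\sigma}$. Let $\tau_\sigma$ be the total length of the runs of scale less than $\sigma$.

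\begin{prop}\label{proptime} There are $O(\kappa(\sigma)^3)$ runs of scale $\sigma$, and $\tau_{\sigma+1} = O(\kappa(\sigma)^4 \, 2^\sigma)$. At the end of every run $|t - M| = O(1)$.
The implied constants do not depend on $\sigma$, $M$ or $\lambda \in J$. \end{prop}

{\bf Proof:} Write $\kappa = \kappa(\sigma)$. A run of scale $\sigma$ has spread greater than $2^{-\sigma-1}$, and it begins with the positions within $n\eta$ of one another.
By Proposition \ref{proprun}(b) and (\ref{conv}) its length is $O(\kappa \, 2^\sigma)$.

Among $18$ consecutive runs of scale $\sigma$ there are either three runs of bloc $3$, with levels of the form $|x_1 - x_2|/l$, or six consecutive runs of the twins. In the latter case there are three runs of
bloc $1$, with levels of the form $|x_2 - x_3|/k$ and with the same $x_3$. In either case the difference inside the absolute value has the same sign for two of the three runs.
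Their levels differ by at least $|q\theta - p|/k$, where $p, q$ are integers, not both zero, and $q = O(\kappa \, 2^\sigma)$. By (\ref{sep}) this is at least a constant times $\kappa^{-3} 2^{-\sigma}$.
The bound on the number of runs follows. Hence $\tau_{\sigma+1}$ is at most a constant times
$$\sum_{\sigma' \leq \sigma} \kappa(\sigma')^4 \, 2^{\sigma'} \ \leq \ \kappa^4 \, 2^\sigma \sum_{j \geq 0} 2^{-j/5}.$$
By (\ref{close}) the displacements of all the runs add up to $O(\sum_\sigma \kappa(\sigma)^3 2^{-\sigma})$. This is finite since $\kappa(\sigma) \leq 2^{\sigma/5}\kappa(0)$.

$\Box$ \vspace{.5cm}

We take $M$ so large that $M/2 \leq t \leq 2M$ at the start and end of every run. For each $\lambda$ let $B$ be the set of scales of the runs of bloc $3$, let $A$ be the set of scales of the runs which immediately
precede a run of bloc $3$, and let $E = A \cup B$.

We want to show that $E$ is not sparse. The next result says that a definite proportion of the parameters is lost whenever bloc $3$ stays idle through a suitable block of scales.

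\begin{prop}\label{prophole} If $M$ is large enough, there is a positive integer $R$ with the following property. Let $\kappa(\sigma) \leq 4D^2$, let $I$ be a dyadic interval of length $2^{-\sigma}$ and let $M/2 \leq t \leq 2M$.
Then $I$ contains a dyadic interval $I'$ of length $2^{-\sigma-R}$ such that $B$ meets $[\sigma, \sigma + R)$ for every $\lambda \in I' \cap J$ whose label at time $\tau_\sigma$ has third entry $t$. \end{prop}

{\bf Proof:} By Proposition \ref{proptime} and (\ref{conv}), $\theta$ has a convergent with denominator $N = O(2^\sigma)$ such that $N \geq 2^{\sigma+1}$ and $N \geq \tau_\sigma$ for all $\lambda$.
By (\ref{sep}) there is a constant $b \in (0,\frac{1}{10})$, independent of $\sigma$ and $M$, such that $\delta = b \, 2^{-\sigma}$ satisfies
\begin{equation}\label{delta}
\| q\theta \| > 10 \delta \qquad \text{for } \ 0 < |q| \leq 3N.
\end{equation}
We require $M > 4n^2/b$ and choose $R$ with $2^{-R} < b/(4M)$. Congruences below are modulo $1$.

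Any $N$ consecutive multiples of $\theta$ meet every closed arc of length $2^{-\sigma}$. So we can find $\lambda_1$ in the middle third of $I$ and $0 \leq q_0 < N$, and then
$\lambda_2 \in [\lambda_1 - 2^{-\sigma}/t, \lambda_1]$ and $N < j_2 \leq 2N$, such that
$$\xi_1^0 + n\lambda_1 + q_0 \theta \ \equiv \ \xi_2^0, \qquad \xi_2^0 + j_2 \theta \ \equiv \ t\lambda_2.$$
Let $j_1 = j_2 + q_0$. Consider the interval of those $\lambda$ for which $v_2 = t(\lambda_2 - \lambda)$ lies in $[2\delta,3\delta]$. On it $\zeta = n(\lambda_1 - \lambda)$ satisfies
$$n\delta/M \ \leq \ \zeta \ \leq \ 4n \, 2^{-\sigma}/M \ < \ \delta/n.$$
So this interval lies in $I$, and $v_1 = v_2 - \zeta$ lies in $[\delta,3\delta]$. The interval has length at least $\delta/(2M)$, and so it contains a dyadic interval $I'$ of length $2^{-\sigma-R}$.

Take $\lambda$ as in the statement and follow the play from time $\tau_\sigma$ until bloc $3$ is next the mover. Let $N_i$ be the number of moves made by twin $i$ since time $0$. Then
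\begin{equation}\label{target}
x_i - x_3 \ \equiv \ v_i + (N_i - j_i)\theta \qquad \text{for } i = 1, 2.
\end{equation}
At time $\tau_\sigma$ we have $N_i \leq N < j_i$ and $|x_i - x_3| \leq n\eta$. So by (\ref{window}), $x_i - x_3$ stays in $(\theta - 1,\theta)$, an interval which contains $v_i$ by (\ref{delta}).
Hence $x_i - x_3 = v_i$ when $N_i = j_i$, while $|x_i - x_3| > 7\delta$ when $N_i < j_i$.

By Proposition \ref{propmover} a twin can move only when it is farther from $x_3$ than the other twin. So a twin which reaches $N_i = j_i$ waits there for the other. If both arrive, then
$G_3 \leq \zeta < \delta/k \leq \min(G_1,G_2)$ and bloc $3$ is the mover. Thus a run of bloc $3$ begins, at time $\tau_\sigma$ or later, with $N_1 \leq j_1$ and $N_2 \leq j_2$.
At that moment (\ref{target}) gives $x_1 - x_2 \equiv -\zeta + q\theta$ with $|q| \leq 3N$, and so $|x_1 - x_2| \geq \zeta$ by (\ref{delta}).
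The level of this run is therefore at least $\zeta/l \geq \delta/M > 2^{-\sigma-R}$, and it is at most $2^{-\sigma}$.

$\Box$ \vspace{.5cm}

We now fix $M$ and $R$, and allow constants to depend on them. The interval $I'$ depends on $t$, and so we must also count the possible labels.
Let $\sigma^-$ be one more than the largest element of $E$ below $\sigma$, or $0$ if there is none, and let $\Lambda_\sigma$ be the label at time $\tau_{\sigma^-}$.
Bloc $3$ does not move between $\tau_{\sigma^-}$ and $\tau_\sigma$. So the third entry of $\Lambda_\sigma$ is the value of $t$ at time $\tau_\sigma$. If $\sigma \not\in E$, then $\Lambda_{\sigma+1} = \Lambda_\sigma$.

\begin{prop}\label{propbranch} There is a constant $K_1 \geq 1$ such that, among the $\lambda$ in an interval of length $2^{-\sigma}$ which have $\sigma \in E$ and a given value of $\Lambda_\sigma$,
the label $\Lambda_{\sigma+1}$ takes at most $K_1 \kappa(\sigma)^{27}$ values. \end{prop}

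{\bf Proof:} Write $\kappa = \kappa(\sigma)$. We claim that bloc $3$ or bloc $1$ stands still from time $\tau_{\sigma^-}$ to the end of the first run of scale $\sigma$. If that run belongs to a twin, bloc $3$ does so.
If it belongs to bloc $3$, then the preceding run, if any, has its scale in $A$. In that case $\tau_{\sigma^-} = \tau_\sigma$ and bloc $1$ does so.

For each of these two blocs, the position at time $\tau_{\sigma^-}$ is determined within $O(2^{-\sigma})$ by $\Lambda_\sigma$ and the interval. By (\ref{close}) and Proposition \ref{proptime}, at time $\tau_{\sigma+1}$ all three
positions lie within $O(\kappa^3 2^{-\sigma})$ of the position of the bloc which stood still. So, in each of the two cases, each entry of $\Lambda_{\sigma+1}$ is confined to a known interval of length $O(\kappa^3 2^{-\sigma})$.
Each entry has been changed $O(\kappa^4 2^\sigma)$ times since time $0$. By (\ref{sep}) its possible values are separated by at least a constant times $\kappa^{-6}2^{-\sigma}$. This leaves $O(\kappa^9)$ values for each entry.

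$\Box$ \vspace{.5cm}

\begin{prop}\label{propdense} There is a constant $K_2$ such that, for almost every $\lambda \in J$, each of $A$ and $B$ contains infinitely many $\sigma$ with $\kappa(\sigma) \leq K_2$. \end{prop}

{\bf Proof:} Let $0 < \epsilon \leq 1/(8R)$ and let $H \in \mathcal H$ with $H \geq 8R$. Fix a set $E_0$ of at most $\epsilon H$ integers in $[0,H)$ and consider those $\lambda$ with $E \cap [0,H) = E_0$.
For $\sigma \leq H$ let $U_\sigma$ be the number of pairs $(I, \Lambda_\sigma)$ to which they give rise, where $I$ is the dyadic interval of length $2^{-\sigma}$ containing $\lambda$.
These $\lambda$ form a set of measure at most $2^{-H}U_H$.

We have $U_0 \leq 2$. If $\sigma \not\in E_0$, then $U_{\sigma+1} \leq 2U_\sigma$. If $\sigma \in E_0$, then $U_{\sigma+1} \leq 2K_1 \kappa(\sigma)^{27} U_\sigma$ by Proposition \ref{propbranch}.
Call a block $[\sigma,\sigma+R) \subset [0,H)$ \emph{free} if it misses $E_0$ and $\kappa(\sigma) \leq 4D^2$. For a free block Proposition \ref{prophole} gives $U_{\sigma+R} \leq (2^R - 1)U_\sigma$.

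By (\ref{mean}) at least $H/2$ of the scales below $H$ have $\kappa(\sigma) \leq 4D^2$. At least $H/2 - R\epsilon H - R \geq H/4$ of them begin free blocks, and so there are at least $H/(4R)$ disjoint free blocks.
By (\ref{mean}) and the inequality of the arithmetic and geometric means, for nonempty $E_0$,
$$\prod_{\sigma \in E_0} \kappa(\sigma)^{1/2} \ \leq \ (DH/|E_0|)^{|E_0|} \ \leq \ (D/\epsilon)^{\epsilon H}.$$
There are at most $(e/\epsilon)^{\epsilon H}$ choices for $E_0$. Hence the set of $\lambda \in J$ with $|E \cap [0,H)| \leq \epsilon H$ has measure at most
$$2 \, \Big[ (eK_1/\epsilon)^{\epsilon} \, (D/\epsilon)^{54\epsilon} \, (1 - 2^{-R})^{1/(4R)} \Big]^H.$$
Fix $\epsilon$ so small that the bracket is less than $1$. By the Borel-Cantelli Lemma, almost every $\lambda \in J$ has $|E \cap [0,H)| > \epsilon H$ for all large $H \in \mathcal H$.

Between any two elements of $A \setminus B$ there is an element of $B$, and between any two elements of $B \setminus A$ there is an element of $A$.
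So for large $H \in \mathcal H$ each of $A$ and $B$ has at least $\epsilon H/3$ elements below $H$. With $K_2 = (6D/\epsilon)^2$, (\ref{mean}) shows that at most $\epsilon H/6$ of these have $\kappa(\sigma) > K_2$.

$\Box$ \vspace{.5cm}

\begin{theo}\label{theoae} Assume that $n = 5$ or $n \geq 7$. For Lebesgue almost every game there is a finite history such that, if all players use the diagonal plan after it, then $\{ s^T \}$ does not converge. \end{theo}

{\bf Proof:} Let $\lambda$ be as in Proposition \ref{propdense}. Consider a run which immediately follows a run of scale $\sigma$ with $\kappa(\sigma) \leq K_2$. By Proposition \ref{proptime} it starts at a time $T = O(2^\sigma)$.
By (\ref{close}) it displaces its mover by $O(2^{-\sigma})$. So its length $N$ satisfies $\| N \vartheta \| = O(2^{-\sigma})$ with $\vartheta = \theta$ or $\theta'$.
If $N \leq 2^\sigma$, then (\ref{kappa}) gives $(2^\sigma/N)^{4/5} = O(1)$. In any case $2^\sigma = O(N)$, and so $T = O(N)$.

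Letting $\sigma$ range over $A$, and then over $B$, we obtain the following property.

\begin{itemize}
\item[$(*)$] There are infinitely many runs of bloc $3$, and infinitely many runs of the twins, along which $N \to \infty$ and $T/N$ is bounded.
\end{itemize}

The labels are indexed by finitely many integers, and so the set of $(\theta,\theta',\lambda)$ for which $(*)$ holds from some starting label is a Borel set.
For almost every $(\theta,\theta')$ we have shown that its section has full measure in a neighborhood of each $\lambda_0 > 0$. By Fubini's Theorem it has full measure.
By (\ref{param}) and Proposition \ref{propgames}, almost every game therefore has $\mu_k \neq \mu_l$ and has a history which leads to $(*)$.

Take such a game and history. Property $(*)$ is unaffected when we count time from the first round of the history. Suppose that $y^T \to y$. Along either sequence of runs in $(*)$, the average of the mean payoffs over the run is
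$$y^{T+N} + \frac{T}{N}\,(y^{T+N} - y^T),$$
which tends to $y$. By Proposition \ref{proprun}(a) it tends to $\mu_l$ along the first sequence and to $\mu_k$ along the second. This is a contradiction.

$\Box$ \vspace{.5cm}

{\bfseries Remark:} Proposition \ref{propmover} needs each bloc to contain fewer than half of the players, and the inequality $\mu_k \neq \mu_l$ needs blocs of different sizes.
Six players cannot be divided into three blocs in this way. So for $n = 6$ we have the divergent games of Example \ref{exgold}, but the question for almost every game remains open.

\vspace{1cm}

\end{document}
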